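# Sharp Limits of the Hessian-Accelerated Diffusion Sampler via Weighted Random Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian-accelerated DDPM sampler matches both the mean and the covariance of each reverse transition. Liang, Ju, Liang and Shroff showed that it reaches total variation error $\varepsilon$ in $\tilde O(d^{1.5}/\varepsilon)$ steps for every target of finite variance, and asked whether the dependence on $d$ can be reduced. We determine how far their bound can be improved. With $T$ steps, score error $\varepsilon_s\le1$ and Hessian error $\varepsilon_H\le\sqrt d$, the worst-case error is
$$\tilde\Theta\big(d^2/T^2+\varepsilon_s+\sqrt d\,\varepsilon_H/T\big)$$
once $T$ exceeds $d$ by a logarithmic factor. With exact derivatives, $\tilde\Theta(d/\sqrt\varepsilon)$ steps are therefore necessary and sufficient. The lower bound concerns the output law itself. It covers the noise schedules of the original analysis, and at high accuracy it needs no restriction on the step sizes. The $d^2/T^2$ error persists even when the derivatives of the target log-density of each order two and higher are bounded independently of $d$. Our hard target mixes a product distribution with a random code carrying harmonic weights, and we show that the sampler systematically gives the code too little mass.

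## 1 Introduction

Diffusion models turn noise into data through a chain of denoising steps, each of which calls a neural network [2]. The length of this chain is the main cost of sampling, and a large literature bounds it in terms of the dimension $d$ and the accuracy $\varepsilon$.

One way to shorten the chain is to make each step more faithful. Liang, Ju, Liang and Shroff [1] analyze a sampler that uses the Hessian of the log-density to give each Gaussian step the correct covariance. For targets of finite variance, their bound in total variation is
$$\tilde O\big(d^{1.5}/T+\varepsilon_s+\varepsilon_H/\sqrt T\big).$$
They also treat Gaussian mixtures and targets whose log-density has a Lipschitz Hessian, without assuming smoothness along the diffusion path.

It is unclear how much room these bounds leave. Gaussian targets, the usual source of lower bounds for a specific sampler, give no information here, because every step is exact on them.

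*Question 1: How does the worst-case error of this sampler really depend on $d$, $T$ and the estimation errors?*

Smoothness along the whole path is known to reduce the dimension dependence of diffusion samplers to $\sqrt d$ [11]. A central aim of [1] is to assume smoothness of the target only.

*Question 2: Can smoothness of the target alone give this sampler the same saving?*

We answer the first question up to logarithmic factors, and the second in the negative.

| Target $Q_0$ | Number of steps | Result |
|---|---|---|
| Finite variance | $\tilde O(d^{1.5}/\varepsilon)$ | [1, Thm 3] |
| $\nabla^2\log q_0$ Lipschitz | $\tilde O(d^{1.5}/\varepsilon)$ | [1, Thm 4] |
| Either class | $\tilde O(d/\sqrt\varepsilon)$ | **Theorem 1, Corollary 1** |
| Gaussian mixture in both classes | $\Omega(d/\sqrt\varepsilon)$ | **Theorem 2** |
| $\nabla^k\log q_0=O_k(1)$ for all $k\ge2$ | $\Omega(d/\sqrt\varepsilon)$ | **Theorem 3** |

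*Table 1: Steps needed by the Hessian-accelerated sampler for total variation error $\varepsilon$ with exact derivatives. The finite-variance results use early stopping. The theorems give the ranges of validity.*

### 1.1 Our Contributions

**Lower bounds on the output law.** For a given schedule, we construct a Gaussian mixture on which the error is of order at least $d^2/T^2+\sqrt d\,\varepsilon_H/T$ (Theorem 2). The first term remains for targets with dimension-free smoothness (Theorem 3).

**A matching upper bound.** Theorem 1 attains these rates for every target of finite variance. It is non-asymptotic, and it improves both the discretization term and the Hessian-error term of [1]. Only the schedule is changed.

### 1.2 Related Works on Accelerated Sampling

**Covariance-matched samplers.** A closely related sampler was analyzed in [3], with error $\tilde O(d^3/T)$. Reeves and Pfister [14] discuss matching conditional moments. Akhtar et al. [4] show that covariance matching reduces the path KL divergence from order $1/T$ to $O(1/T^2)$. Pinsker's inequality turns such a path bound into a rate of only $1/T$ in total variation.

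**Other samplers.** Regular DDPM needs $\tilde O(d/\varepsilon)$ steps [5]. Different second-order schemes achieve $\tilde O(d^{5/4}/\sqrt\varepsilon)$ [6] and $\tilde O(d/\sqrt\varepsilon)$ [7]. Rejection-based methods have polylogarithmic dependence on $1/\varepsilon$ [8], and adaptive steps reduce the cost to $\tilde O(\sqrt d)$ queries [9]. Theorem 1 is thus not a record among all algorithms. Its role is to show that our lower bound is sharp.

**Lower bounds.** Gaussian targets force regular DDPM to use $\Omega(\sqrt d/\varepsilon)$ steps for KL error $\varepsilon^2$ [11]. Xun and Price [10] use random codes to prove query lower bounds, and [9, 12] spread mass over codes of geometrically increasing sizes. Our harmonic weights are a form of the same device. Those bounds apply to all algorithms, but they use score errors to hide the code. Here the derivatives may be exact, so the sampler sees the code and we must compute its bias. Gao and Jiao [13] use codes to show that the Hessian can be of order $d$ along the path. We show that such episodes accumulate into a bias of the output.

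**Tools.** Summing posterior covariances follows [14, 15]. Comparing Gaussian mixtures by Hermite expansion follows [16]. Telescoping a weak error along a backward martingale goes back to [17].

## 2 Preliminaries

### 2.1 Forward Process

Let $X_0\sim Q_0$ on $\mathbb R^d$ and $X_t=\sqrt{\alpha_t}X_{t-1}+\sqrt{\beta_t}G_t$ for $1\le t\le T$. Here $\beta_t=1-\alpha_t\in(0,1)$ and the $G_t$ are independent standard Gaussians. Write $Q_t$ and $q_t$ for the law and density of $X_t$, and set
$$\bar\alpha_t=\prod_{i\le t}\alpha_i,\qquad \eta_t=\bar\alpha_{t-1}-\bar\alpha_t\le\beta_t .$$

### 2.2 Accelerated Reverse Process

Given estimates $s_t$ of $\nabla\log q_t$ and $H_t$ of $\nabla^2\log q_t$, the sampler of [1] starts from $\mathcal N(0,I)$ and uses the kernels
$$\widehat P_{t-1|t}(\cdot\mid x)=\mathcal N\Big(\frac{x+\beta_ts_t(x)}{\sqrt{\alpha_t}},\ \frac{\beta_t}{\alpha_t}\big(I+\beta_tH_t(x)\big)\Big).\tag{1}$$
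Its marginals are denoted $\widehat P_t$. With exact derivatives we call the kernel $P'_{t-1|t}$. By Tweedie's formula, $P'_{t-1|t}$ has the same mean and covariance as the true reverse kernel $Q_{t-1|t}$ [1, Lemma 8].

### 2.3 Metrics

We study $\mathrm{TV}(Q_j,\widehat P_j)$, where $j=1$ means early stopping and $j=0$ means a full run. The letters $c,C$ and the symbols $\lesssim,\asymp,O(\cdot)$ refer to universal constants. A tilde hides logarithmic factors in the problem parameters.

## 3 An Improved Convergence Bound

### 3.1 Technical Assumptions

**Assumption 1.** $\mathbb E|X_0|^2\le M_2d$.

**Assumption 2.** The estimates satisfy
$$\frac1T\sum_t\mathbb E_{Q_t}|s_t-\nabla\log q_t|^2\le\varepsilon_s^2,\qquad \frac1T\sum_t\mathbb E_{Q_t}\|H_t-\nabla^2\log q_t\|_F^2\le\varepsilon_H^2,$$
and $H_t$ is symmetric with $H_t\succeq-(1-\bar\alpha_t)^{-1}I$.

The true Hessian satisfies the last constraint. It can therefore be enforced by a projection that does not increase the error.

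### 3.2 Convergence Bound

**Definition 1 (Noise schedule).** Let $T\ge3$ and $\beta_1=\delta\le1/2$. Choose the remaining steps so that $\gamma_t=\bar\alpha_t/(\alpha_1-\bar\alpha_t)$ decreases geometrically from $\gamma_2=T^4/\delta$ to $\gamma_T=1/((1+M_2)T^4)$. Put $\Lambda=\log((1+M_2)T^8/\delta)$.

This schedule has $\beta_t\le3\Lambda/T$ for $t\ge2$, and $\bar\alpha_T\le T^{-4}$.

**Theorem 1 (Finite variance).** *Under Assumptions 1 and 2, with the schedule of Definition 1,*
$$\mathrm{TV}(Q_1,\widehat P_1)\lesssim\frac{\Lambda^3d(d+\log T)}{T^2}+\sqrt\Lambda\,\varepsilon_s+\frac{\Lambda^2(\sqrt d+\varepsilon_H)\,\varepsilon_H}{T}.\tag{2}$$

**Corollary 1 (Lipschitz Hessian).** *Suppose also that $\nabla^2\log q_0$ is $M$-Lipschitz in operator norm and that the derivatives are exact. With $\delta=1/((1+M)dT^3)$,*
$$\mathrm{TV}(Q_0,\widehat P_0)\lesssim\Lambda^3d(d+\log T)/T^2.$$

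### 3.3 Proof Sketch of Theorem 1

The full proof is in Appendix C.

**Step 1: Avoiding Pinsker's inequality.** The error in the mean of a test function equals its covariance with the path log-likelihood ratio, up to the path KL divergence. That divergence enters without a square root.

**Step 2: One reverse step.** The one-step KL divergence and the one-step bias are both controlled by the third moment of the inner product of two centered posterior samples.

**Step 3: Summation.** At unit noise level this inner product is $\tilde O(d)$ in size, and its second moment is $\tilde O(d)$ on average over time. Its third moment is therefore $\tilde O(d^2)$ on average.

## 4 Example $Q_0$'s: Matching Lower Bounds

Fix $j\in\{0,1\}$ and put
$$\eta=\max_{t>j}\eta_t,\qquad d_\eta=\min\{d,1/\eta\}.$$
The schedules of [1, Definition 1] have $\eta\le\lambda/T$ with $\lambda=O(\log T)$, and $\bar\alpha_T=o(T^{-2})$.

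### 4.1 Gaussian Mixture $Q_0$

**Theorem 2.** *There are universal constants $c_0,d_0>0$ with the following property. Let $d\ge d_0$, take any schedule with $\alpha_1\ge1/2$ and $\bar\alpha_T\le c_0T^{-2}$, and let $0\le\varepsilon_H\le\sqrt{d_\eta}$. Then there are a finite mixture $Q_0$ of unit-covariance Gaussians with means in $[-1,1]^d$, and estimates satisfying Assumption 2 with $\varepsilon_s=0$, such that*
$$\mathrm{TV}(Q_j,\widehat P_j)\gtrsim d_\eta^2\sum_{t>j}\eta_t^3+\frac{\sqrt{d_\eta}\,\varepsilon_H}{T}.\tag{3}$$

This target has $M_2\le2$ and $M\le8d^{3/2}$, so it belongs to all three classes studied in [1]. It may have exponentially many components.

Since $\sum_{t>j}\eta_t\ge1/4$, we have $\sum_{t>j}\eta_t^3\ge\max\{\eta^3,1/(64T^2)\}$. With exact derivatives, (3) gives
$$\mathrm{TV}(Q_j,\widehat P_j)\gtrsim\begin{cases}\min\{d^2/T^2,\ \lambda^{-2}\}&\text{if }\eta\le\lambda/T,\\ \min\{d^2/T^2,\ 1/d\}&\text{for arbitrary step sizes.}\end{cases}$$
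Hence $\Omega(d/\sqrt\varepsilon)$ steps are necessary for $\varepsilon\le c/\lambda^2$ in the first case, and for $\varepsilon\le c/d$ in the second.

**Corollary 2 (All three terms are needed).** *In Theorem 2, suppose that $\eta\le\lambda/T$, $T\ge\lambda d$ and $\varepsilon_s\le1$. The supremum of $\mathrm{TV}(Q_j,\widehat P_j)$ under Assumptions 1 and 2, with $M_2=2$, is at least*
$$c\big(d^2/T^2+\varepsilon_s+\sqrt d\,\varepsilon_H/T\big).$$

This matches (2) up to logarithms.

The construction starts by placing half of the mass on a uniform point of the cube and half on a random code. As the noise decreases, a codeword takes over the posterior during a time of order $1/d$. Meanwhile the posterior resembles a two-point law with separation of order $\sqrt d$, whose skewness the Gaussian step omits. Giving the $i$-th codeword weight proportional to $1/i$ spreads these transitions over time. It also makes the intensity of posterior weights $w$ approximately proportional to $dw/w^2$. The sign of the bias is then decided by one integral,
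$$\int_0^1(1-w)(1-2w)(1-6w+6w^2)\,dw=\frac1{15}.\tag{4}$$

### 4.2 $Q_0$ with Lipschitz Hessian Log-Density

**Theorem 3.** *Let $\lambda\ge1$ and take a schedule with $\alpha_1\ge1/2$, $\bar\alpha_T\le T^{-2}$ and $\eta\le\lambda/T$. Let $n$ be an integer with*
$$C(\lambda^8+\log T)\le n\le\min\{d,\ cT/\lambda^5\}.$$
*There is a smooth positive density $q_0$ with $M_2\le18$ and*
$$\sup_x\|\nabla^k\log q_0(x)\|_{\rm op}\le C_k\qquad(k\ge2),$$
*where $C_k$ depends only on $k$, for which the sampler with exact derivatives has $\mathrm{TV}(Q_j,\widehat P_j)\gtrsim n^2/T^2$.*

For $\lambda=O(\log T)$, the error is thus at least $cd^2/T^2$ throughout $d\,\mathrm{polylog}(d)\le T\le e^{d^c}$. Reaching a suitable inverse-polylogarithmic error already takes $\tilde\Omega(d)$ steps. If the scores were $O(1)$-Lipschitz along the whole path, even regular DDPM would reach that error in $\tilde O(\sqrt d)$ steps [11].

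## 5 Conclusion

The guarantee of [1] improves from $d^{1.5}/\varepsilon$ to $d/\sqrt\varepsilon$ steps, and no further apart from logarithms. Smoothness of the target does not change this. We have not determined the exact logarithmic factors or the sharp output error in KL divergence. It also remains open whether highly irregular schedules help when $\varepsilon\gg1/d$.

## References

1. Y. Liang, P. Ju, Y. Liang, N. Shroff. Broadening target distributions for accelerated diffusion models via a novel analysis approach. arXiv:2402.13901.
2. J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
3. G. Li, Y. Wei, Y. Chen, Y. Chi. Towards faster non-asymptotic convergence for diffusion-based generative models. arXiv:2306.09251.
4. M. S. Akhtar, A. El Gadarri, V. F. Farias, A. D. Jozefiak. The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723.
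5. G. Li, Y. Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. ICLR, 2025.
6. G. Li, C. Cai. Provable acceleration for diffusion models under minimal assumptions. arXiv:2410.23285.
7. N. Jain, Z. Yin. Second order diffusion sampling with linear dimension dependence under minimal assumptions. arXiv:2612.41754.
8. F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
9. F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
10. Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
11. Y. Jiao, Y. Zhou, G. Li. Optimal convergence analysis of DDPM for general distributions. Preprint, 2025.
12. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
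13. Y. Gao, Y. Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978.
14. G. Reeves, H. D. Pfister. Information-theoretic proofs for diffusion sampling. Preprint, 2025.
15. J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
16. Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist., 2020.
17. D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. Stoch. Anal. Appl., 1990.
18. S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.
19. D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.

# Appendix

## A Notation and Standard Facts

Inner products of tensors are entrywise. The letter $G$ denotes independent standard Gaussian noise. We use four standard facts.

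- **(F1)** If $f=\sum_kf_k$ is the decomposition by Hermite degree under the standard Gaussian measure, then $\|f\|_4^2\le\sum_k3^k\|f_k\|_2^2$ (hypercontractivity [18]).
- **(F2)** For bounded $f$, $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ (Donsker–Varadhan).
- **(F3)** If $S,S'\succeq I/2$, then $\mathrm{KL}(\mathcal N(m,S)\|\mathcal N(m',S'))\le|m-m'|^2+\|S-S'\|_F^2$. Indeed, the covariance term is half the Bregman divergence of $-\log\det$, whose Hessian is at most $4$ on this set.
- **(F4)** Let $\mathcal I(\gamma)$ and $\mathrm{mmse}(\gamma)$ be the mutual information and minimum mean-square error of a uniform sign observed in Gaussian noise at signal-to-noise ratio $\gamma$. Then $\mathcal I(0)=0$, $\mathcal I\le\log2$ and $\mathcal I'=\mathrm{mmse}/2$ [19]. In particular, $c\le\mathcal I'\le1/2$ on $[0,16]$.

## B One Reverse Step

### B.1 Normal Form

Suppose $X_{t-1}=\sqrt{v_{t-1}}(\sqrt{\gamma_{t-1}}U+G)$ for a signal $U$ independent of the later noise. Then $X_t=\sqrt{v_t}(\sqrt{\gamma_t}U+z)$, where $z$ is standard Gaussian and
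$$v_t=\alpha_tv_{t-1}+\beta_t,\qquad \gamma_{t-1}=(1+h_t)\gamma_t,\qquad h_t=\frac{\beta_t}{\alpha_tv_{t-1}}.$$
Put $\Delta_t=\gamma_{t-1}-\gamma_t$, $m_t=\mathbb E[U|X_t]$ and $\Gamma_t=\mathrm{Cov}(U|X_t)$.

Given $(U,X_t)$, the vector $X_{t-1}$ is Gaussian with covariance $\tilde\beta_tI$, where $\tilde\beta_t=\beta_tv_{t-1}/v_t$. The coefficient of $U$ in its mean is $(\tilde\beta_t\Delta_t)^{1/2}$. Condition on $X_t$, subtract $\mathbb E[X_{t-1}|X_t]$, and divide by $\tilde\beta_t^{1/2}$. The true step becomes $a+G$, where
$$a=\sqrt{\Delta_t}\,(U-m_t)=-\sqrt{h_t}\,(z-\mathbb E[z|X_t]).\tag{5}$$
The kernel $P'_{t-1|t}$ becomes $\mathcal N(0,I+A)$ with $A=\Delta_t\Gamma_t$. The kernel (1) becomes $\mathcal N(e,I+\widehat A)$, where $\widehat A=h_t(I+v_tH_t)$ and
$$e=\sqrt{h_tv_t}\,(s_t-\nabla\log q_t),\qquad \widehat A-A=h_tv_t(H_t-\nabla^2\log q_t).\tag{6}$$

The projection of $\mathbb E[a|a+G]=\sqrt{\Delta_t}(m_{t-1}-m_t)$ onto linear functions of $a+G$ has second moment $\mathrm{Tr}(A^2(I+A)^{-1})$. Hence
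$$\Delta_t\|\Gamma_t\|_F^2\le2\,\mathbb E\big[|m_{t-1}-m_t|^2\,\big|\,X_t\big]\qquad\text{whenever }A\preceq I.\tag{7}$$

### B.2 One-Step Error

Let $(a,\phi)$ be random, with $a$ centered and having all moments, and $0\le\phi\le1$. Let $(a',\phi')$ be an independent copy. Define
$$\bar\phi=\phi-\mathbb E\phi,\quad A=\mathbb Ea^{\otimes2},\quad K=\mathbb Ea^{\otimes3},\quad \Phi_k=\mathbb E[\bar\phi\,a^{\otimes k}],$$
$$\rho=\langle a,a'\rangle,\qquad V=\mathbb E\rho^2=\|A\|_F^2.$$
Then $-A\preceq\Phi_2\preceq A$ and $\|\Phi_2\|_F^2=\mathbb E[\bar\phi\bar\phi'\rho^2]\le V$. Let $\mathsf Q$ be the law of $a+G$. For $\theta\in[0,1]$, set
$$\mathsf P_\theta=\mathcal N(0,I+A-\theta\Phi_2),\qquad b_\theta=\int\mathbb E[\phi\,|\,a+G=g]\,\mathsf P_\theta(dg)-\mathbb E\phi .$$

**Lemma 1.**

*(i) If $\mathrm{Tr}A\le1/4$ and $W:=\mathbb E[|\rho|^3e^{3|\rho|}]\le1$, then $|b_0|+\mathrm{KL}(\mathsf Q\|\mathsf P_0)\lesssim W$.*

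*(ii) If $|a|^2\le\kappa\le c$ almost surely, then $|b_\theta|+\mathrm{KL}(\mathsf P_\theta\|\mathsf Q)\lesssim(\theta+\kappa)V$, and*
$$b_\theta=-\frac\theta2\|\Phi_2\|_F^2-\frac16\langle K,\Phi_3-3\Phi_1\otimes A\rangle+O\big(\sqrt\kappa\,(\theta+\kappa)V\big).$$

The proof is in Appendix F.1. Without any smallness condition we still have $|b_0|\le1$ and $\mathrm{KL}(\mathsf Q\|\mathsf P_0)\le\frac12\mathrm{Tr}A$. The latter holds because $a+G$ has at least the entropy of $G$.

## C Proofs of Theorem 1 and Corollary 1

### Step 0: Reductions and Initialization

Put $\bar d=d+12\log T$. Since $\Lambda d\gtrsim\bar d$, the first term of (2) is at least a constant multiple of $(\Lambda\bar d/T)^2$. We may thus assume that $\Lambda\bar d\le cT$, and that each term of (2) is at most one.

By convexity, $\mathrm{KL}(Q_T\|\mathcal N(0,I))\le\frac12\bar\alpha_T(1+M_2)d\le d/T^4$. At a cost of $\sqrt d/T^2$ in total variation, we may start the sampler from $Q_T$.

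For $t\ge3$, use the normal form with $U=X_1$. Its $\gamma_t$ is that of Definition 1, so $h_t=h\asymp\Lambda/T$. For $t=2$, use $U=X_0$, which gives $h_2=T^{-4}$. In both cases $v_t\le1-\bar\alpha_t$, so Assumption 2 gives $\widehat A\succeq0$.

### Step 1: Decomposing the Error

Let $P,Q$ be equivalent laws, $\ell=\log(dP/dQ)$ and $0\le\phi\le1$. Then $\mathbb E_P\phi-\mathbb E_Q\phi=\mathbb E_Q[\bar\phi(e^\ell-1)]$. The function $e^\ell-1-\ell$ is nonnegative and has $Q$-mean $\mathrm{KL}(Q\|P)$. Therefore
$$\big|\mathbb E_P\phi-\mathbb E_Q\phi-\mathrm{Cov}_Q(\phi,\ell)\big|\le\mathrm{KL}(Q\|P).\tag{8}$$

Apply this to the path laws with $\phi=\phi(X_1)$. Let $\ell_t=\log(\widehat p_{t-1|t}/q_{t-1|t})$ and $k_t=\mathrm{KL}(Q_{t-1|t}\|\widehat P_{t-1|t})=-\mathbb E[\ell_t|X_t]$. The chain rule and the law of total covariance give
$$|\mathbb E_{\widehat P}\phi-\mathbb E_Q\phi|\le\sum_{t=2}^T\mathbb E\big[\,|\mathrm{Cov}(\phi,\ell_t|X_t)|+2k_t\big].\tag{9}$$

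Split $\ell_t=\ell_t'+\ell_t''$, with $\ell'_t=\log(p'_{t-1|t}/q_{t-1|t})$, and put $k_t'=\mathrm{KL}(Q_{t-1|t}\|P'_{t-1|t})$. The function $\ell_t''$ is quadratic in $x_{t-1}$. Moment matching and (F3) therefore give
$$k_t=k_t'+\mathrm{KL}(P'_{t-1|t}\|\widehat P_{t-1|t})\le k_t'+|e|^2+\|\widehat A-A\|_F^2.\tag{10}$$

### Step 2: Bounding the Reverse-Step Error

Let $t\ge3$, and use the notation of B.2 conditionally on $X_t$. Call $X_t$ *good* if $\mathbb E[e^{|z|^2/4}|X_t]\le e^{\bar d}$. Since $\mathbb Ee^{|z|^2/4}=2^{d/2}$, the bad event has probability at most $e^{-d/2}T^{-12}$. By (5), $\mathbb E(\mathrm{Tr}A)^4\lesssim d^4$. Thus
$$\mathbb E[(1+\mathrm{Tr}A)^2;\ \text{bad}]\lesssim T^{-6}.\tag{11}$$

On the good event, $\mathbb E[|z|^2|X_t]\le4\bar d$, so $\mathrm{Tr}A\le4h\bar d\le1/4$. Also $|\rho|\le hY$, where $Y=|z|^2+|z'|^2+8\bar d$ satisfies $\mathbb E[e^{Y/4}|X_t]\le e^{4\bar d}$. Split at $Y=40\bar d$, and use $Y^3e^{3hY}\lesssim e^{Y/8}$ above that level. This gives
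$$W\lesssim h\bar d\,V+h^3e^{-\bar d}.\tag{12}$$
In particular, $W\le1$.

The numbers $y_t=\gamma_t\mathbb E\,\mathrm{Tr}\Gamma_t$ lie in $[0,d]$, and
$$\Delta_t\mathbb E|m_{t-1}-m_t|^2=h\Big(y_t-\frac{y_{t-1}}{1+h}\Big)\le h(y_t-y_{t-1})+h^2d.$$
Together with (7) and (11), this yields
$$\sum_{t\ge3}\mathbb EV\lesssim\Lambda^2d/T.\tag{13}$$

Applying (8) to one step, with test function $\mathbb E[\phi|X_{t-1}]$, gives $|\mathrm{Cov}(\phi,\ell'_t|X_t)|\le|b_0|+k_t'$. Lemma 1(i) and (11)–(13) now imply
$$\sum_{t\ge3}\mathbb E\big[\,|\mathrm{Cov}(\phi,\ell'_t|X_t)|+k'_t\big]\lesssim\Lambda^3d\bar d/T^2.$$

### Step 3: Bounding the Estimation Error

By (6) and Assumption 2,
$$\sum_{t\ge3}\mathbb E|e|^2\lesssim\Lambda\varepsilon_s^2,\qquad\sum_{t\ge3}\mathbb E\|\widehat A-A\|_F^2\lesssim\Lambda^2\varepsilon_H^2/T.\tag{14}$$
This bounds the remaining terms of (10).

In normalized coordinates, $\ell_t''(g)=\frac12g^\top Sg+\langle(I+\widehat A)^{-1}e,g\rangle+\text{const}$. Here $S=(I+A)^{-1}-(I+\widehat A)^{-1}$ satisfies $\|S\|_F\le\|\widehat A-A\|_F$. Since $G$ is independent of $(a,\phi)$,
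$$|\mathrm{Cov}(\phi,\ell_t''|X_t)|=\big|\tfrac12\langle S,\Phi_2\rangle+\langle(I+\widehat A)^{-1}e,\Phi_1\rangle\big|\le\|\widehat A-A\|_F\sqrt V+|e||\Phi_1|.$$

Let $u_t=\mathbb E[\phi|X_t]$. Then $\Phi_1=\mathrm{Cov}(u_{t-1},a+G\,|\,X_t)$, so $|\Phi_1|^2\le(1+\mathrm{Tr}A)\mathrm{Var}(u_{t-1}|X_t)$. The sequence $u_t$ is a bounded martingale as $t$ decreases. With (11), this gives $\sum_t\mathbb E|\Phi_1|^2\lesssim1$. By Cauchy–Schwarz, (13) and (14),
$$\sum_{t\ge3}\mathbb E|\mathrm{Cov}(\phi,\ell_t''|X_t)|\lesssim\Lambda^2\sqrt d\,\varepsilon_H/T+\sqrt\Lambda\,\varepsilon_s.$$

### Step 4: The Last Step

For $t=2$, equations (5), (6) and (10) give $\mathbb Ek_2\le T^{-4}(d+T\varepsilon_s^2+T^{-3}\varepsilon_H^2)$. By (8) and Pinsker's inequality, this step contributes at most $\sqrt{\mathbb Ek_2}+3\mathbb Ek_2$ to (9). That is within the bound (2). Taking the supremum over $\phi$ proves Theorem 1. ∎

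### Proof of Corollary 1

Fix $X_1$, and let $m$ be the common mean of $Q_{0|1}$ and $P'_{0|1}$. Their log-density ratio is a quadratic polynomial plus a remainder bounded by $M|x-m|^3/6$. In the sum of the two KL divergences between these laws, the polynomial cancels by moment matching.

The third absolute central moment of the Gaussian is at most a constant times that of $Q_{0|1}$, because their covariances agree. Hence
$$\mathbb E\,\mathrm{KL}(Q_{0|1}\|P'_{0|1})\lesssim M\,\mathbb E|X_0-X_1/\sqrt{\alpha_1}|^3\lesssim M(\delta d)^{3/2}\le T^{-9/2}.$$
The final step therefore adds $O(T^{-9/4})$ to (2). ∎

## D Proofs of Theorem 2 and Corollary 2

It suffices to work in a dimension $n\le d$. Appending independent standard Gaussian coordinates, with exact derivatives, does not change the total variation error.

### Step 1: Expanding the Bias

Let $(U,\phi)$ satisfy $|U|^2\le n$ and $0\le\phi\le1$, and take $X_0=\sigma U+G$. In the normal form, $v_t=1$, $\gamma_t=\sigma^2\bar\alpha_t$ and $\Delta_t=\sigma^2\eta_t$.

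For any law of $(U,\phi)$, put $\xi=U-\mathbb EU$ and define
$$\Gamma=\mathbb E\xi^{\otimes2},\qquad B=\mathbb E[\bar\phi\,\xi^{\otimes2}],\qquad\Psi=\big\langle\mathbb E\xi^{\otimes3},\ \mathbb E[\bar\phi\,\xi^{\otimes3}]-3\,\mathbb E[\bar\phi\,\xi]\otimes\Gamma\big\rangle.$$
Writing the contractions with independent copies, and using $|\langle\xi,\xi'\rangle|\le4n$, gives
$$\|B\|_F\le\|\Gamma\|_F,\qquad|\Psi|\le16n\|\Gamma\|_F^2.\tag{15}$$

A subscript $t$ means that these quantities are computed under the posterior given $X_t$. We use exact scores and, for deterministic $\theta_t\in[0,1]$, the Hessian estimates
$$H_t=\nabla^2\log q_t-\theta_t\gamma_tB_t=-I+\gamma_t(\Gamma_t-\theta_tB_t)\succeq-I.$$
From now on, sums over $t$ run over $j<t\le T$.

**Lemma 2.** *Suppose $\kappa:=4n\max_t\Delta_t\le c$, and put $\mu=\sum_t(\theta_t+4n\Delta_t)\Delta_t^2\,\mathbb E_Q\|\Gamma_t\|_F^2$. Then*
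$$\sum_t\Delta_t\mathbb E_Q\|\Gamma_t\|_F^2\le2n.\tag{16}$$
*The laws of the path $(X_T,\dots,X_j)$ satisfy $\mathrm{KL}(\widehat P\|Q)\le n\gamma_T+C\mu$, and*
$$\mathrm{TV}(Q_j,\widehat P_j)\ge\sum_t\Big(\frac{\theta_t\Delta_t^2}2\mathbb E_Q\|B_t\|_F^2+\frac{\Delta_t^3}6\mathbb E_Q\Psi_t\Big)-C\sqrt\kappa\,\mu-Cn\gamma_T.\tag{17}$$

The proof is in Appendix F.2.

### Step 2: The Weighted Random Code

Let $r\in\{1/32,1\}$, $N=\lceil e^{rn}\rceil$ and $\mathcal H=\sum_{i\le N}1/i\asymp n$. Draw a code $\mathcal C=(c_1,\dots,c_N)$ of independent uniform points of $\{\pm1\}^n$. Draw a label $J$ with
$$\mathbb P(J=0)=\frac12,\qquad\mathbb P(J=i)=p_i:=\frac1{2i\mathcal H}\quad(1\le i\le N).$$
Set $U=c_J$ if $J\ne0$, and let $U$ be a fresh uniform point of the cube otherwise. Put $\phi=\mathbf 1\{J\ne0\}$.

**Lemma 3.** *Let $n\ge C$, $0<\gamma\le16$ and $Y=\gamma U+\sqrt\gamma G$. Compute $\Gamma,B,\Psi$ under the posterior given $(\mathcal C,Y)$, and average over $(\mathcal C,Y)$.*

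*(a) We have $\mathbb E\|\Gamma\|_F^2\lesssim n$.*

*(b) If $2n^{-1/4}\le\mathcal I(\gamma)\le r-2n^{-1/4}$, then $\mathbb E\Psi\gtrsim n^2$ and $\mathbb E\|B\|_F^2\gtrsim n$.*

*(c) If $\mathcal I(\gamma)\ge r+2n^{-1/4}$, then $|\mathbb E\Psi|\lesssim n^{7/4}$.*

The proof is in Appendix F.3.

### Step 3: Choosing the Target

Take $r=1$ and $n=\min\{d,\lceil d_0/\eta\rceil\}$. Then $n\ge\max\{d_0,d_\eta\}$ and $n\eta\le2d_0$. Let $\sigma\le1/4$ be a constant fixed below.

To make every step contribute with the same sign, reveal a preliminary observation $Y^0=U+G^0$. Let $\omega=(\mathcal C,Y^0)$, and let the target $Q_0^\omega$ be the conditional law of $\sigma U+G$ given $\omega$. This is a mixture of the required form.

Given $\mathcal C$, the posterior based on $(Y^0,X_t)$ depends only on $Y^0+\sqrt{\gamma_t}X_t$. This sum is an observation at signal-to-noise ratio $1+\gamma_t\in[1,2]$. On that interval, $\mathcal I(1)\le\mathcal I\le\log2<r$. For large $d_0$, parts (a) and (b) of Lemma 3 therefore apply at every step, after averaging over $\omega$.

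Set $\theta_t=(\varepsilon_H/\sqrt n)\,\mathbf 1\{t>j,\ \eta_t\ge1/(8T)\}$. For every $\omega$, (15) and (16) give
$$\frac1T\sum_t\theta_t^2\gamma_t^2\,\mathbb E_Q\|B_t\|_F^2\le\frac{8\sigma^2\varepsilon_H^2}n\sum_t\Delta_t\mathbb E_Q\|\Gamma_t\|_F^2\le\varepsilon_H^2.$$
So Assumption 2 holds. Averaging (17) over $\omega$ gives
$$\mathbb E_\omega\mathrm{TV}(Q_j,\widehat P_j)\ge(c-C\sqrt\kappa)\sum_t\big(\sigma^4n\theta_t\eta_t^2+\sigma^6n^2\eta_t^3\big)-Cnc_0/T^2.$$

Since $\kappa\le8d_0\sigma^2$, we can fix $\sigma$ so that Lemma 2 applies and $C\sqrt\kappa\le c/2$. Since $\sum_t\eta_t^3\ge1/(64T^2)$, we can then fix $c_0$ so that the last term is absorbed.

The steps with $\eta_t\ge1/(8T)$ have total length at least $1/8$. Hence $\sum_tn\theta_t\eta_t^2\ge\sqrt n\,\varepsilon_H/(64T)$. Some $\omega$ attains at least the average error, which proves (3). ∎

### Proof of Corollary 2

Here $d_\eta=d$, so Theorem 2 supplies the first and third terms. For the second, take $Q_0=\mathcal N(0,I)$, $H_t=-I$ and $s_t(x)=-x+\varepsilon_se_1$. The output law is $\mathcal N(me_1,I)$, where
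$$m=\varepsilon_s\sum_t\frac{\beta_t}{\sqrt{\alpha_t}}\sqrt{\bar\alpha_{t-1}/\bar\alpha_j}\ge\varepsilon_s\sum_t\eta_t\ge\varepsilon_s/4.$$
Its error is at least $c\varepsilon_s$. Take the worse of the two examples. ∎

## E Proof of Theorem 3

### Step 1: A Hard Mixture with Separated Codewords

Use the construction of Appendix D with $r=1/32$, $\sigma=4$, $\theta_t=0$ and no preliminary observation. Then $\Delta_t\le16\lambda/T$ and $\kappa\le64n\lambda/T$. Put $\mathcal B=\sum_t\Delta_t^3\mathbb E_Q\Psi_t$, which is a function of the code. We divide the steps into three groups.

- Lemma 3(b) covers the first group, whose mean contributions are positive. By (F4), this group includes all steps with $\gamma_t\in[1/64,1/32]$. Those have total length at least $1/128$, so they contribute at least $cn^2/T^2$.
- Lemma 3(c) covers the second group, which contributes $O(n^{7/4}\lambda^2/T^2)$.
- By (F4), the remaining steps have total length $O(n^{-1/4}+\lambda/T)=O(n^{-1/4})$. By (15) and Lemma 3(a), they also contribute $O(n^{7/4}\lambda^2/T^2)$.

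Since $n\ge C\lambda^8$, we get $\mathbb E\mathcal B\gtrsim n^2/T^2$.

For every code, (15) and (16) give $|\mathcal B|+\mu\lesssim\kappa^2$. By Hoeffding's inequality, all pairwise Hamming distances exceed $n/4$ except with probability $N^2e^{-n/8}\le4e^{-n/16}$. We can therefore fix a code with this separation and with $\mathcal B\gtrsim n^2/T^2$.

The remainder in (17) is $O(\kappa^{5/2}+n/T^2)$. It is absorbed because $C\le n\le cT/\lambda^5$. For this mixture, Lemma 2 gives
$$\mathrm{TV}(Q_j,\widehat P_j)\gtrsim n^2/T^2,\qquad\mathrm{KL}(\widehat P\|Q)\lesssim\lambda^2n^2/T^2.\tag{18}$$

### Step 2: Smoothing the Log-Density

Write the mixture density as $q_0=f_0+\sum_{i\ge1}f_i$, according to the label. Then
$$\log f_0=-\frac{|x|^2}2+\sum_l\log\cosh(4x_l)+\text{const},$$
$$\psi_i:=\log\frac{f_i}{f_0}=\log(2p_i)+4\langle c_i,x\rangle-\sum_l\log\cosh(4x_l).$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and $0$ on $[4,\infty)$. The functions $\chi_i(x)=\chi(|x-4c_i|^2/n)$ are supported on disjoint balls $D_i$ of radius $2\sqrt n$. Define
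$$\tilde f=f_0\exp\Big(\sum_i\chi_i\psi_i\Big),\qquad\tilde q_0=\tilde f\Big/\int\tilde f .$$

On $D_i$ we have $|\psi_i|\lesssim n$ and $|\nabla\psi_i|\le8\sqrt n$. The higher derivatives of $\psi_i$ are diagonal tensors with operator norm at most $C_k$. Also $\|\nabla^k\chi_i\|_{\rm op}\le C_kn^{-k/2}$. The product rule gives $\|\nabla^k\log\tilde q_0\|_{\rm op}\le C_k$ for all $k\ge2$.

On $D_i$, $\tilde f=f_0^{1-\chi_i}f_i^{\chi_i}$. Consequently
$$0\le q_0-\tilde f\le f_0\mathbf 1_{\cup_iD_i}+\sum_if_i\,\mathbf 1\{|x-4c_i|^2>2n\}.$$
If $4U+G\in D_i$ and $|G|\le2\sqrt n$, then $U$ is within Hamming distance $n/4$ of $c_i$. Thus
$$\int(q_0-\tilde f)\le Ne^{-n/8}+2\,\mathbb P(|G|^2>2n)\le\zeta:=e^{-c_1n}$$
for a universal $c_1>0$.

It follows that $\tilde Q_0$ is $Q_0$ conditioned on an event $E$ with $Q(E^c)\le\zeta$. This event depends only on $X_0$ and an independent uniform variable. The second moment of $\tilde Q_0$ is at most $17n/(1-\zeta)\le18n$, and $\mathrm{TV}(Q_j,\tilde Q_j)\le\zeta$.

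### Step 3: Comparing the Two Samplers

Let $\tau_t=Q(E^c|X_t)$. The true reverse kernel for $\tilde Q_0$ is $Q_{t-1|t}$ conditioned on $E$. The normalized step $a+G$ has fourth moment $O(n^2)$. By Cauchy–Schwarz, when $\tau_t\le1/2$, conditioning changes its mean and its covariance (in Frobenius norm) by $O(n\sqrt{\tau_t})$. By (F3) and Pinsker's inequality, the two Gaussian kernels are then within $Cn\zeta^{1/4}$ in total variation whenever $\tau_t\le\zeta^{1/2}$.

Let $F$ be the event that some $\tau_t$ exceeds $\zeta^{1/2}$. Doob's inequality gives $Q(F)\le\zeta^{1/2}$. Applying (F2) to $(c_1n/4)\mathbf 1_F$ and using (18), we get
$$\widehat P(F)\lesssim\lambda^2n/T^2+\zeta^{1/4}.$$

Couple the two samplers step by step. Their outputs differ with probability $O(\lambda^2n/T^2+Tn\zeta^{1/4})$. When $n\ge C(\lambda^8+\log T)$, this probability and $\zeta$ are small fractions of the lower bound in (18). Hence $\tilde q_0$ has all the stated properties. ∎

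## F Auxiliary Proofs

### F.1 Proof of Lemma 1

All integrals and norms here refer to the standard Gaussian measure. Put
$$L(g)=\mathbb Ee^{\langle a,g\rangle-|a|^2/2},\qquad F(g)=\mathbb E\big[\bar\phi\,e^{\langle a,g\rangle-|a|^2/2}\big].$$
Define $\widehat L$ like $L$, with $a$ replaced by $\hat a\sim\mathcal N(0,\widehat A)$, where $\widehat A=A-\theta\Phi_2$. Then $L$ and $\widehat L$ are the densities of $\mathsf Q$ and $\mathsf P_\theta$. Jensen's inequality gives $L\ge e^{-\mathrm{Tr}A/2}\ge1/2$, and likewise $\widehat L\ge1/2$. With $D=\widehat L-L$,
$$b_\theta=\int\frac{DF}L=\int DF-\int\frac{DF(L-1)}L.\tag{19}$$

The Hermite components are $L_k=\langle\mathbb Ea^{\otimes k},\mathrm{He}_k\rangle/k!$ and $F_k=\langle\Phi_k,\mathrm{He}_k\rangle/k!$. So $L_0=1$, $L_1=F_0=0$, and
$$\|L_k\|_2^2,\ \|F_k\|_2^2\le\mathbb E|\rho|^k/k!.$$
The odd components of $\widehat L$ vanish. For the even ones, conditioning on $\hat a$ and using Minkowski's inequality gives $\mathbb E\langle\hat a,\hat a'\rangle^{2m}\le((2m-1)!!)^2\|\widehat A\|_F^{2m}$. Hence $\|\widehat L_{2m}\|_2\le\|\widehat A\|_F^m$. Finally,
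$$D_0=D_1=0,\qquad D_2=-\theta F_2,\qquad D_3=-L_3.$$

*Part (i).* Here $D$ starts in degree three, and $\|D\|_2^2\lesssim W+V^2\lesssim W$ because $V\le W^{2/3}$. Thus $\mathrm{KL}(\mathsf Q\|\mathsf P_0)\le\int D^2/\widehat L\lesssim W$. Also $|\int DF|\le\|D\|_2\|F_{\ge3}\|_2\lesssim W$.

By (F1), $\|F\|_4\lesssim W^{1/6}$ and $\|L-1\|_4\lesssim W^{1/3}$. Hölder's inequality then bounds the last term of (19) by $CW$.

*Part (ii).* We have $|\rho|\le\kappa$, $\sqrt V\le\kappa$ and $\|\widehat A\|_F\le2\sqrt V$. For $k\ge2$, the degree-$k$ components of $L,\widehat L,F$ therefore have $L^2$ norm at most $2\sqrt V(2\kappa)^{(k-2)/2}$. By (F1),
$$\|F\|_4+\|F_1\|_4\lesssim\sqrt\kappa,\qquad\|F-F_1\|_4\lesssim\kappa,\qquad\|L-1\|_4\lesssim\sqrt V,$$
$$\|D_3\|_4+\|L-1-L_2\|_4\lesssim\sqrt{\kappa V},\qquad\|D-D_3\|_4\lesssim(\theta+\kappa)\sqrt V.$$

Orthogonality gives
$$\int DF=-\frac\theta2\|\Phi_2\|_F^2-\frac16\langle K,\Phi_3\rangle+O(\kappa^2V).$$
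In the last term of (19), successively replace $1/L$ by $1$, $D$ by $D_3$, $F$ by $F_1$, and $L-1$ by $L_2$. By Hölder's inequality, each replacement costs $O(\sqrt\kappa(\theta+\kappa)V)$. Gaussian integration by parts evaluates what remains:
$$\int D_3F_1L_2=-\frac16\big\langle K,\nabla^3(F_1L_2)\big\rangle=-\frac12\langle K,\Phi_1\otimes A\rangle.$$
This proves the expansion. Its main terms are $O((\theta+\kappa)V)$, which bounds $|b_\theta|$. Lastly, $\mathrm{KL}(\mathsf P_\theta\|\mathsf Q)\le\int D^2/L\lesssim(\theta^2+\kappa)V$. ∎

### F.2 Proof of Lemma 2

At step $t$ we have $|a|^2\le4n\Delta_t$ and $\widehat A=A-\theta_t\Phi_2$. So Lemma 1(ii) applies at every state. Write $b_t(X_t)$ for its bias, and set
$$S=\sum_tb_t(X_t),\qquad Y_t=(\theta_t+4n\Delta_t)\Delta_t^2\|\Gamma_t\|_F^2,\qquad\mathcal S=\sum_tY_t.$$
Then $|S|\le C\mathcal S$ and $\mathbb E_Q\mathcal S=\mu$.

**Moments under $Q$.** By (7) and orthogonality of martingale increments,
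$$\mathbb E_Q\Big[\sum_{j<t'\le t}\Delta_{t'}\|\Gamma_{t'}\|_F^2\,\Big|\,X_t\Big]\le2\,\mathrm{Tr}\Gamma_t\le2n.$$
This proves (16). It also gives $\mathbb E_Q[\sum_{t'\le t}Y_{t'}|X_t]\le\kappa$. Now
$$\mathcal S^p\le p!\sum_{t_1\ge\dots\ge t_p}Y_{t_1}\cdots Y_{t_p},$$
so repeated use of the Markov property yields
$$\mathbb E_Q\mathcal S^p\le p!\,\kappa^{p-1}\mu\qquad(p\ge1).\tag{20}$$

**Change of measure.** Let $\mathcal K=\mathrm{KL}(\widehat P\|Q)$. By convexity, the initialization contributes at most $n\gamma_T/2$. The chain rule and Lemma 1(ii) give
$$\mathcal K\le n\gamma_T/2+C\,\mathbb E_{\widehat P}\mathcal S<\infty.$$
By (20), $\log\mathbb E_Qe^{\mathcal S/(2\kappa)}\le\mu/\kappa$, so (F2) gives $\mathbb E_{\widehat P}\mathcal S\le2\kappa\mathcal K+2\mu$. For small $\kappa$, these two inequalities imply $\mathcal K\le n\gamma_T+C\mu$.

Next take $x=\kappa^{-1/2}$. Expanding the exponential and using (20) gives $\log\mathbb E_Qe^{xS}\le x\mathbb E_QS+Cx^2\kappa\mu$. Another application of (F2) yields
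$$\mathbb E_{\widehat P}S\le\mathbb E_QS+\sqrt\kappa\,(\mathcal K+C\mu).\tag{21}$$

**Telescoping.** Let $u_t(x)=\mathbb E_Q[\phi|X_t=x]\in[0,1]$. By the definition of $b_t$,
$$\mathbb E_{\widehat P_j}u_j=\mathbb Eu_T(G)+\mathbb E_{\widehat P}S.$$
We have $|\nabla u_T|=\sqrt{\gamma_T}\,|\mathrm{Cov}(\phi,U|X_T)|\le\sqrt{n\gamma_T}$. Since $X_T=\sqrt{\gamma_T}U+G$, it follows that $|\mathbb Eu_T(G)-\mathbb E\phi|\le n\gamma_T$. Therefore
$$\mathrm{TV}(Q_j,\widehat P_j)\ge\mathbb E_{Q_j}u_j-\mathbb E_{\widehat P_j}u_j\ge-\mathbb E_{\widehat P}S-n\gamma_T.$$
Insert (21), and expand $\mathbb E_QS$ by Lemma 1(ii). This gives (17). ∎

### F.3 Proof of Lemma 3

**Step 1: Decoupling the observation from the code.** Let $\pi_y(u)\propto e^{\langle y,u\rangle}$ be the posterior for the uniform prior on the cube. Put
$$\iota(u,y)=\log(2^n\pi_y(u)),\qquad\lambda_i=p_ie^{\iota(c_i,Y)},\qquad Z=\frac12+\sum_i\lambda_i,\qquad Z_i=Z-\lambda_i.$$
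The posterior $\nu$ of $(J,U)$ gives weight $w_i=\lambda_i/Z$ to the label $i\ge1$. It gives weight $w_0=1/(2Z)$ to $J=0$, and on that event $U\sim\pi_Y$. Sums over labels below exclude $0$.

Let $\mathbb E_0$ refer to the model in which $Y$ is generated from a uniform point independent of the code. By Bayes' rule,
$$\mathbb E[\,\cdot\,]=\mathbb E_0[Z\,\cdot\,],\qquad\mathbb E_0\lambda_i=p_i,\qquad\mathbb E_0Z=1.$$

**Step 2: The posterior weights.** Fix a polynomial $g$ divisible by $w^2$, and $k\in\{-1,0,1\}$. Define
$$f(\lambda,z)=z^{-k}\lambda^{-1}g\Big(\frac\lambda{\lambda+z}\Big).$$
With $w=\lambda/(\lambda+z)$, this equals $z^{-k-1}$ times the polynomial $g(w)(1-w)/w$. So $f$ is Lipschitz in $z\ge1/2$, uniformly in $\lambda$.

Given $Y$, draw $U'\sim\pi_Y$ independently of the code, and write $\iota=\iota(U',Y)$. Changing the law of $c_i$ from uniform to $\pi_Y$ gives
$$\mathbb E_0[Z_i^{-k}g(w_i)]=p_i\,\mathbb E_0f(p_ie^\iota,Z_i).$$
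Replacing $Z_i$ by $Z$ on the right costs $O(\sum_ip_i^2)=O(n^{-2})$ in total. The harmonic weights then produce a Riemann sum:
$$\mathbb E_0\sum_iZ_i^{-k}g(w_i)=\frac1{2\mathcal H}\mathbb E_0\big[Z^{-k-1}\mathcal R(x)\big]+O(n^{-2}),\tag{22}$$
$$x=2\mathcal HZe^{-\iota},\qquad\mathcal R(x)=x\sum_{i\le N}g\Big(\frac1{1+ix}\Big).$$

Since $|g(w)|\lesssim w^2$ and $g$ has bounded variation on $[0,1]$,
$$|\mathcal R(x)|\lesssim\min\{1,Nx\},\qquad\mathcal R(x)=\int_0^1\frac{g(w)}{w^2}\,dw+O\Big(x+\frac1{Nx}\Big).$$
In particular, (22) is always $O(1/n)$.

The variable $\iota$ is a sum of $n$ independent terms with mean $\mathcal I(\gamma)$ and bounded variance. With probability $1-O(n^{-1/2})$, we have both $|\iota-n\mathcal I(\gamma)|\le n^{3/4}$ and $1/2\le Z\le n$. On this event, $x+1/(Nx)\lesssim n^2e^{-n^{3/4}}$ in case (b), and $Nx\lesssim n^2e^{-n^{3/4}}$ in case (c). Therefore
$$\mathbb E_0\sum_iZ_i^{-k}g(w_i)=O(n^{-3/2})+\begin{cases}\dfrac{\mathbb E_0Z^{-k-1}}{2\mathcal H}\displaystyle\int_0^1\frac{g(w)}{w^2}\,dw&\text{in case (b)},\\[2mm]0&\text{in case (c)}.\end{cases}\tag{23}$$
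Jensen's inequality gives $\mathbb E_0Z^{-k-1}\ge1$.

We also need to know that two large weights rarely occur together. We have $w_i\le\lambda_i/(\lambda_i+\frac12)$, and these upper bounds are independent given $Y$. The computation above, performed at fixed $Y$ with $z=1/2$, bounds the sum of their conditional second moments by $C/n$. Thus, with $\Pi=\sum_{i\ne l}w_i^2w_l^2$,
$$\mathbb E_0\sum_iw_i^2\lesssim n^{-1},\qquad\mathbb E_0\Pi\lesssim n^{-2}.\tag{24}$$

**Step 3: Near-orthogonality.** A *replica* is a sample $(J,U)$ from $\nu$ or from $\nu(\cdot|J=0)$. Different replicas are independent given $(\mathcal C,Y)$. Let $\bar U=U-\tanh Y$, coordinatewise, and let $R=n\,\mathrm{mmse}(\gamma)\asymp n$. For two replicas, write
$$\langle\bar U^1,\bar U^2\rangle=R\,\delta_{12}+\epsilon_{12},\qquad\delta_{12}=\mathbf 1\{J^1=J^2\ne0\}.$$
We claim that
$$\mathbb E_0\epsilon_{12}^4\lesssim n^2,\tag{25}$$
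and that the same bound holds under $\mathbb E$ when both replicas come from $\nu$.

Put $\tilde\nu=Z\nu$. Each pair measure in question, including $Z\,\nu\otimes\nu$, is at most $4\tilde\nu\otimes\tilde\nu$ and has first marginal at most $2\tilde\nu$. Average over the code at fixed $Y$. The $U$-marginal of $\tilde\nu$ becomes $\pi_Y$. By independence of the codewords, the restriction of $\tilde\nu\otimes\tilde\nu$ to $\{\delta_{12}=0\}$ has averaged $(U^1,U^2)$-marginal at most $\pi_Y\otimes\pi_Y$.

It therefore suffices to bound the fourth moments of $|\bar U^1|^2-R$ and $\langle\bar U^1,\bar U^2\rangle$ for samples from $\pi_Y$, averaged over $Y$. Each is a sum of $n$ independent, bounded, centered variables. This proves the claim.

Dropping the terms $\epsilon_{12}$ amounts to replacing $\bar U$ by $\sqrt R\,e_J$, where $e_1,\dots,e_N$ are orthonormal and $e_0=0$. A superscript $\circ$ will denote a quantity computed with $e_J$ in place of $U$.

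**Step 4: Part (a).** The quantity $4\|\Gamma\|_F^2$ is the replica average of $\langle U^1-U^2,U^3-U^4\rangle^2$. By Step 3,
$$\mathbb E\|\Gamma\|_F^2\le2R^2\,\mathbb E\|\Gamma^\circ\|_F^2+Cn.$$
Here $\Gamma^\circ=\mathrm{diag}(w)-ww^\top$, so $\|\Gamma^\circ\|_F^2\le2\sum_iw_i^2(1-w_i)^2$. Since $Z(1-w_i)=Z_i$, equation (22) with $k=-1$ gives
$$\mathbb E\sum_iw_i^2(1-w_i)^2=\mathbb E_0\sum_iZ_iw_i^2(1-w_i)\lesssim1/n.$$
This proves (a).

**Step 5: Parts (b) and (c).** Under $\nu$ we have $\bar\phi=w_0-\mathbf 1\{J=0\}$. Hence
$$\mathbb E_\nu[\bar\phi\,\xi^{\otimes k}]=w_0\big(\mathbb E_\nu\xi^{\otimes k}-\mathbb E_\nu[\xi^{\otimes k}|J=0]\big).$$
Consider
$$\Theta_1=\Psi/w_0,\qquad\Theta_2=\mathrm{Tr}(B\Gamma B)/w_0^2.$$
Expand the centered moments into moments of $\bar U$. Each $\Theta_m$ becomes a fixed linear combination of replica averages of products of three inner products. Every inner product joins two different replicas, because no tensor is contracted with itself.

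By (24), $\mathbb E_0\delta_{12}\lesssim1/n$. By (25) and Hölder's inequality, a product containing one factor $\epsilon$ has mean absolute value $O(n^2\cdot n^{-3/4}\cdot n^{1/2})$. A product containing two or three such factors has mean absolute value $O(n^{3/2})$. Thus
$$\mathbb E_0|\Theta_m-R^3\Theta_m^\circ|\lesssim n^{7/4}.\tag{26}$$

A replica average of a product of three indicators $\delta$ is either zero or a product of power sums $\sum_iw_i^l$ with $l\ge2$. Such a product differs by $O(\Pi)$ from the single power sum of the same total degree. Consequently
$$\Theta_m^\circ=\sum_ig_m(w_i)+O(\Pi),$$
where $g_m(w)$ is the value of $\Theta_m^\circ$ when one codeword has weight $w$ and $w_0=1-w$.

In that case the signal and $\phi$ are the same Bernoulli$(w)$ variable. Then $\Gamma$ is its variance, $B$ is its third cumulant, and $\Psi$ is the product of its third and fourth cumulants. This gives
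$$g_1(w)=w^2(1-w)(1-2w)(1-6w+6w^2),\qquad g_2(w)=w^3(1-w)(1-2w)^2.$$

Using $Zw_0=1/2$ and $Z^{-1}=(1-w_i)/Z_i$, together with (24) and (26), we obtain
$$\mathbb E\Psi=\frac12\mathbb E_0\Theta_1=\frac{R^3}2\,\mathbb E_0\sum_ig_1(w_i)+O(n^{7/4}),$$
$$\mathbb E\,\mathrm{Tr}(B\Gamma B)=\frac14\mathbb E_0\frac{\Theta_2}Z=\frac{R^3}4\,\mathbb E_0\sum_iZ_i^{-1}(1-w_i)g_2(w_i)+O(n^{7/4}).$$

Now apply (23). In case (c), it gives $|\mathbb E\Psi|\lesssim n^{7/4}$. In case (b), the integral for the first expression is $1/15$ by (4). The integral for the second is $\int_0^1w(1-w)^2(1-2w)^2\,dw>0$. Since $R^3/\mathcal H\asymp n^2$, both expressions are at least $cn^2$ for large $n$. Finally, $\Gamma\preceq nI$ implies $\mathrm{Tr}(B\Gamma B)\le n\|B\|_F^2$, so $\mathbb E\|B\|_F^2\gtrsim n$. ∎
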